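\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ed}{\mathcal{E}_\delta}

\begin{document}

\title{A Short Consistency Proof for\\ Robust Vertex Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
For stochastic blockmodels in which adjacency columns correlate best within their own class, a theorem of Chen, Shen, Vogelstein and Priebe asserts that the sparse representation classifier is consistent at every sparsity level, under $\ell_1$ minimization or orthogonal matching pursuit. We give a short, self-contained proof that uses no principal angles. Subtracting columns of the correct class from the test column shrinks its inner products with all unused columns by nearly the same factor. By induction, neither algorithm selects a column of a wrong class, and the error is exponentially small. We also find that the original statement is false for orthogonal matching pursuit in one degenerate situation, which requires at least three classes whose edge probabilities are all $0$ or $1$. We give a counterexample there and prove the theorem in every other case.
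\end{abstract}

\begin{IEEEkeywords}
vertex classification, stochastic blockmodel, sparse representation, orthogonal matching pursuit, homotopy, consistency.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}
In many networks the class of a vertex is reflected in its pattern of connections, so an unknown label can be inferred by comparing adjacency columns. The sparse representation classifier (SRC) of Wright et al.\ \cite{wright} approximates the test column by a few training columns, and reports the class whose share of the approximation fits best. It needs no spectral embedding, and hence no choice of embedding dimension.

Chen et al.\ \cite{csvp} applied SRC to graphs. Their main theorem states that, under an explicit condition on the blockmodel, SRC with non-negative coefficients is consistent at any sparsity level, whether it is implemented by exact $\ell_1$ minimization or by orthogonal matching pursuit (OMP). Their argument bounds the correlation of the test column with all non-negative combinations of wrong-class columns, and then invokes a principal angle theorem from a companion paper \cite{beyond}.

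We instead follow the algorithm step by step, so that combinations of wrong-class columns never arise. The proof consists of Hoeffding's inequality, one estimate on the residual, and an induction common to both implementations. Classes whose edges are not random at all are treated separately, and it is there that the statement needs a correction.

Section~\ref{sec:bg} sets up the model and reviews earlier work. Section~\ref{sec:mot} explains why we avoid principal angles. Section~\ref{sec:src} describes the classifier and states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix, with the main argument in Section~\ref{sec:main}.

\section{Background and Framework}\label{sec:bg}
\subsection{Vertex Classification in the Blockmodel}
Write $[n]=\{1,\dots,n\}$. The training vertices are $1,\dots,n$, and the test vertex is $0$.

\begin{definition}\textbf{Stochastic Blockmodel (SBM)} \normalfont\cite{holland}
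Fix $K\ge2$, a probability vector $\pi$ on $[K]$, and a symmetric matrix $B\in[0,1]^{K\times K}$. The labels $Y_0,\dots,Y_n$ are independent with law $\pi$. The adjacency matrix $A$ is symmetric with zero diagonal. Given the labels, its entries $A_{ij}$, $i<j$, are independent Bernoulli$(B_{Y_iY_j})$ variables.
\end{definition}

Classes of prior zero never occur, so we take all $\pi_k>0$. A classifier sees $A$ and $Y_1,\dots,Y_n$, and returns $\hat Y$. Its error $L_n$ is the probability that $\hat Y\ne Y_0$, given the training graph and its labels. As in \cite{csvp}, consistency means $L_n\to0$.

\subsection{Related Work and Definitions}
Let $Q_q=B_{Yq}$, where $Y\sim\pi$, and let $\rho_{qr}=E(Q_qQ_r)/\sqrt{E(Q_q^2)E(Q_r^2)}$. The hypothesis of \cite{csvp} is
\begin{equation}\label{eq:cond}
\rho_{qr}^2\,\frac{E(Q_r^2)}{E(Q_q^2)}<\frac{E(Q_r)}{E(Q_q)}\qquad\text{for all }q\ne r,
\end{equation}
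which presupposes that every $E(Q_q)$ is positive. Put
\[
M_{qr}=\frac{E(Q_qQ_r)}{\sqrt{E(Q_q)E(Q_r)}},\quad
\gamma=\min_{q\ne r}\,(M_{qq}-M_{qr}).
\]
Rearranged, \eqref{eq:cond} reads $M_{qr}^2<M_{qq}^2$. It therefore says exactly that $\gamma>0$. Note that $\gamma\le M_{qq}\le1$.

\begin{definition}\textbf{Deterministic and Exceptional Classes} \normalfont
Class $q$ is \emph{deterministic} if column $q$ of $B$ contains only zeros and ones, or equivalently $M_{qq}=1$. It is \emph{exceptional} if, in addition, $B_{qq}=1$ and its column is a non-negative combination of the columns of other deterministic classes.
\end{definition}

Chen et al.\ \cite[Lemma~1]{csvp} identified $M_{qr}$ as the limiting cosine between adjacency columns of classes $q$ and $r$. Our Lemma~\ref{lem:gram} is a uniform version of their computation, and we prove it in full. Shen et al.\ \cite{beyond,screen} later gave blockmodel consistency results for a different classifier, which selects columns by screening and classifies by angle. Lai and Mckenzie \cite{lai} applied greedy sparse recovery to the graph Laplacian for community detection.

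The plan of showing by induction that every selection is correct is standard. Tropp \cite{tropp} used it for OMP, and Donoho and Tsaig \cite{dt} used it for the $\ell_1$ homotopy, whose similarity to OMP they emphasized. Dyer et al.\ \cite{dyer} and Tschannen and B\"olcskei \cite{tb} applied it to classes lying in or near subspaces. You and Vidal \cite{yv} used correct selection to guarantee the success of SRC on subspaces. The new ingredient here is Lemma~\ref{lem:select}, which obtains the inductive step from \eqref{eq:cond}, with no subspace or incoherence assumption.

\section{Motivation}\label{sec:mot}
Lemma~2 of \cite{csvp} asserts that, under \eqref{eq:cond}, a column is asymptotically better correlated with one column of its own class than with any non-negative combination of columns of other classes. This is not true in general, because averaging removes noise. The cosine between a class-1 column and a sum of $s$ class-2 columns tends to
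\begin{equation}\label{eq:avg}
\frac{M_{12}}{\sqrt{M_{22}+(1-M_{22})/s}}.
\end{equation}
The simulations in \cite{csvp} use $B_{11}=0.7$, $B_{12}=0.32$, $B_{22}=0.75$ and $\pi=(0.4,0.6)$. These give $M_{11}\approx0.54542$, $M_{12}\approx0.44724$ and $M_{22}\approx0.65478$. Thus \eqref{eq:cond} holds, yet \eqref{eq:avg} exceeds $M_{11}$ for all $s\ge20$.

Such combinations do no harm, since both algorithms select by comparing \emph{single} columns with the current residual. Suppose the test vertex has class $q$, and class-$q$ columns of total weight $t$ have been subtracted. An unused column of class $r$ then has inner product about $M_{qr}(1-t)$ with the residual. Class $q$ keeps its lead as long as $t$ stays below $1$ by a fixed margin, and we will see that sparsity provides this margin.

\section{The Sparse Representation Classifier}\label{sec:src}
\subsection{The Algorithm}
For $0\le i\le n$, let $a_i=(A_{1i},\dots,A_{ni})^T$ and $d_i=a_i/\|a_i\|_2$. Put $\phi=d_0$ and $D=[d_1,\dots,d_n]$. The \emph{score} of column $j\in[n]$ at $\beta\in\mathbb{R}^n$ is
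\[
c_j(\beta)=\ip{d_j}{\phi-D\beta}.
\]
SRC computes a representation $\hat\beta\ge0$ at a sparsity level $s\ge1$, and returns a class $k$ minimizing
\[
r_k=\Big\|\phi-\sum_{i\in[n]:\,Y_i=k}\hat\beta_id_i\Big\|_2 .
\]
There are two ways to compute $\hat\beta$. Ties may be broken arbitrarily.

\emph{Orthogonal matching pursuit} \cite{tropp,bez}. Start at $\beta=0$. Select a column of largest score, and refit $\phi$ by non-negative least squares on all columns selected so far. Stop after $s$ steps, or sooner if no score is positive.

\emph{Exact $\ell_1$ minimization.} The problem is
\begin{equation}\label{eq:l1}
\min\|\beta\|_1\ \text{ subject to }\ \beta\ge0,\ \|\phi-D\beta\|_2\le\epsilon .
\end{equation}
By the Karush--Kuhn--Tucker conditions, a solution satisfies, for some $\lambda\ge0$,
\begin{equation}\label{eq:kkt}
c_j(\beta)\le\lambda\ \text{ for all }j,\ \text{ with equality if }\beta_j>0 .
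\end{equation}
As in \cite{csvp,beyond}, the level $s$ replaces $\epsilon$ as the stopping rule. The homotopy method \cite{opt,lars,dt} lowers $\epsilon$ from $1$ and follows a continuous polygonal path of exact solutions starting at $0$. It may stop at any $\epsilon<1$, provided all earlier breakpoints have at most $s$ non-zero entries. This covers stopping after $s$ steps and stopping at $s$ columns. It also lets the last step overshoot $s$, which is unavoidable if more than $s$ columns enter together at the start. The \emph{iterates} are the breakpoints passed and the stopping point.

Provided some $\ip{d_j}{\phi}$ is positive, the iterates $0=\beta^0,\beta^1,\dots,\beta^T=\hat\beta$ of either method have three properties.
\begin{itemize}
\item[(P1)] At each iterate, the columns in its support have non-negative scores.
\item[(P2)] Each column in the support of an iterate had a maximal, positive score at some earlier iterate.
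\item[(P3)] Each iterate before the last has at most $s$ non-zero entries, and $\|\phi-D\hat\beta\|_2<1$.
\end{itemize}
For OMP, least squares makes the scores vanish on the support, (P2) is the selection rule, and the first step already brings the residual norm below $1$. For the homotopy, (P1) follows from \eqref{eq:kkt} and (P3) from the stopping rule. A coefficient that is positive at the end of a segment is positive in its interior. Its score is maximal there by \eqref{eq:kkt}, and hence at the start of the segment by continuity. That maximum is positive, since otherwise the residual could not be reduced further. This gives (P2).

\subsection{SRC Consistency for SBM}
For $0<\delta\le1$, let $\Ed$ be the event that every class has more than $s$ training vertices, no $a_i$ is zero, and
\[
|\ip{d_i}{d_j}-M_{Y_iY_j}|\le\delta\qquad(0\le i<j\le n).
\]
The first lemma is the only probabilistic estimate we need.

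\begin{lemma}\label{lem:gram}
There are constants $C,\kappa>0$, depending only on $B$ and $\pi$, such that $P(\Ed^c)\le Cn^2e^{-\kappa\delta^2n}$ whenever $n\min_k\pi_k>2s$.
\end{lemma}

Call $\beta$ \emph{pure} if it is supported on vertices of class $Y_0$. The second lemma says that a pure iterate leads to a correct selection.

\begin{lemma}\label{lem:select}
Assume \eqref{eq:cond}. Suppose $Y_0=q$ and $\Ed$ holds with $0<\delta\le\gamma(1-M_{qq})/(8s)$. Let $\beta\ge0$ be pure, with at most $s$ non-zero entries and with non-negative scores on its support. Then every column of maximal score at $\beta$ has class $q$.
\end{lemma}

\begin{theorem}\label{thm}
Assume \eqref{eq:cond} and fix any $s\ge1$. Let SRC be implemented with non-negative coefficients, by exact $\ell_1$ minimization or by OMP. In the case of OMP, suppose that no class is exceptional. Then $P(\hat Y\ne Y_0)$ is exponentially small in $n$, and $L_n\to0$ almost surely.
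\end{theorem}

This is Theorem~1 of \cite{csvp} with a rate, apart from the clause on exceptional classes. That clause cannot be deleted.

\begin{proposition}\label{prop}
There is an SBM with $B\in\{0,1\}^{4\times4}$ that satisfies \eqref{eq:cond} and for which SRC by non-negative OMP at $s=4$ has $\liminf L_n\ge1/5$ almost surely.
\end{proposition}

When no class is deterministic, the method gives more (see Section~\ref{sec:rem}). First, $s$ may grow with $n$, and consistency persists for $s=o(\sqrt{n/\log n})$. Second, the non-negativity constraint may be dropped, as it is in the experiments of \cite{csvp}. Third, the $\ell_1$ solver is immaterial: $\hat\beta$ may be any non-zero solution of \eqref{eq:l1} with at most $s$ non-zero entries, for any data-dependent $\epsilon$.

\section{Discussion}\label{sec:disc}
Condition \eqref{eq:cond} only says that the first selected column has the right class. It suffices at every sparsity level because correct selections preserve that class's lead in the scores. For a test vertex of a non-deterministic class, the other classes therefore receive no weight at all, with high probability.

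The failure in Proposition~\ref{prop} has a different source. In that model one column fits $\phi$ perfectly except at its own zero diagonal entry, and OMP spends its remaining steps on that entry. We have not determined exactly which exceptional models fail, nor how fast $s$ may grow in general.

\section{Appendix}
\subsection{SRC Consistency Proof}\label{sec:main}

\subsubsection{Proof of Lemma~\ref{lem:gram}}
\begin{proof}
We use Hoeffding's inequality \cite{hoeffding}: a sum of at most $n$ independent $[0,1]$-valued variables differs from its mean by more than $nx$ with probability at most $2e^{-2nx^2}$.

Given $Y_i$ and $Y_j$, the terms of
\[
\ip{a_i}{a_j}=\sum_{l\in[n]\setminus\{i,j\}}A_{li}A_{lj}
\]
are independent, with mean $E(Q_{Y_i}Q_{Y_j})$ if $i\ne j$ and mean $E(Q_{Y_i})$ if $i=j$. So for $0<\tau\le1$, the ratio $\ip{a_i}{a_j}/n$ differs from this mean by more than $\tau$ with probability at most $8e^{-n\tau^2/2}$. (Take $x=\tau/2$ if $n\tau\ge4$; otherwise the bound exceeds $1$.) The same bound holds for the deviation of each class proportion from $\pi_k$.

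Since all $E(Q_k)>0$, the map $(x,y,z)\mapsto x/\sqrt{yz}$ is Lipschitz near the finitely many triples of means. Hence $\Ed$ holds if all these deviations are at most $\tau$, where $\tau$ is a small constant multiple of $\delta$. A union bound finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Put $m=M_{qq}$, $\eta=(1-m)/s$ and $t=\sum_i\beta_i$. In
\[
c_j(\beta)=\ip{d_j}{d_0}-\sum_i\beta_i\ip{d_j}{d_i},
\]
every inner product that contributes is within $\delta$ of $M_{qY_j}$, except $\ip{d_j}{d_j}=1$, which contributes only if $Y_j=q$. Thus, for all $j\in[n]$,
\begin{equation}\label{eq:score}
\big|c_j(\beta)-M_{qY_j}(1-t)+(1-m)\beta_j\big|\le\delta(1+t).
\end{equation}

If $\beta\ne0$, its largest entry is at least $t/s$ and has a non-negative score. So \eqref{eq:score} gives
\[
m(1-t)\ge\eta t-\delta(1+t),
\]
which also holds for $\beta=0$. Adding $\eta(1-t)/2$ to both sides,
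\[
(m+\eta/2)(1-t)\ge(\eta/2-\delta)(1+t).
\]
Since $0<m+\eta/2\le1$ and $\delta\le\gamma\eta/8\le\eta/8$, we get
\begin{equation}\label{eq:margin}
\gamma(1-t)\ge\tfrac38\gamma\eta(1+t)\ge3\delta(1+t).
\end{equation}

Class $q$ has more than $s$ columns, so one of them is unused. By \eqref{eq:score} and \eqref{eq:margin}, its score exceeds that of every column of another class by at least $\gamma(1-t)-2\delta(1+t)>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm}}
\begin{proof}
It suffices to show that $\hat Y=Y_0$ on $\Ed$, for a small fixed $\delta<\gamma/2$. Indeed, $E(L_n)\le P(\Ed^c)$ is then exponentially small by Lemma~\ref{lem:gram}, so $\sum_nL_n<\infty$ almost surely.

Let $Y_0=q$. Class-$q$ columns have $\ip{d_j}{\phi}\ge\gamma-\delta>0$, so (P1)--(P3) apply. Suppose $M_{qq}<1$, and take $\delta$ as in Lemma~\ref{lem:select}. The iterate $\beta^0=0$ is pure. If all iterates before $\beta^\ell$ are pure, then Lemma~\ref{lem:select} applies to each of them by (P1) and (P3), and $\beta^\ell$ is pure by (P2). So $\hat\beta$ is pure, and (P3) gives
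\[
r_q=\|\phi-D\hat\beta\|_2<1=r_k\qquad(k\ne q).
\]
Hence $\hat Y=q$. The boundary case $M_{qq}=1$ is checked next.
\end{proof}

\subsection{Deterministic Classes}
\subsubsection{The Case $M_{qq}=1$ of Theorem~\ref{thm}}
\begin{proof}
As $\delta<\gamma/2$, all maximizers of $\ip{d_j}{\phi}$ have class $q$. As before, a pure $\hat\beta$ gives $\hat Y=q$. Write $e_i$ for the $i$th coordinate vector.

\emph{(a) $B_{qq}=0$.} Every class-$q$ column equals $\phi$, so a pure $\beta$ has $c_j(\beta)=(1-\|\beta\|_1)\ip{d_j}{\phi}$. A positive maximal score is therefore attained only in class $q$, and the same induction shows that $\hat\beta$ is pure.

\emph{(b) $B_{qq}=1$, $\ell_1$ minimization.} By (P2), $\beta^1$ is pure. Class-$q$ columns have the form $a_i=a_0-e_i$, so for $i,j$ of class $q$,
\[
c_j(\beta^1)-c_i(\beta^1)=(\beta^1_i-\beta^1_j)/(\|a_0\|_2^2-1).
\]
By \eqref{eq:kkt}, $\beta^1_i>0$ forces $\beta^1_j\ge\beta^1_i$. So $\beta^1$ uses the whole class, which has more than $s$ columns, and $\hat\beta=\beta^1$ by (P3).

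\emph{(c) $B_{qq}=1$, OMP.} From the first step on, the squared residual is at most $1-(1-\delta)^2\le2\delta$. By non-negativity, $\hat\beta_i\le\|D\hat\beta\|_2\le1$, so $\|\hat\beta\|_1\le s$. Let $t_k$ be the total weight of $\hat\beta$ on class $k$. Let $u_k=Q_k/\sqrt{E(Q_k)}$, so that $E(u_ku_l)=M_{kl}$. Expanding the squared residual on $\Ed$, and using $\sum_{Y_i=k}\hat\beta_i^2\ge t_k^2/s$, we obtain
\begin{multline*}
E\Big[\Big(u_q-\sum_kt_ku_k\Big)^2\Big]+\sum_k(1-M_{kk})\frac{t_k^2}{s}\\
\le2\delta+\delta(1+s)^2 .
\end{multline*}
Along any sequence of outcomes with $\delta\to0$, every limit point of $(t_1,\dots,t_K)$ thus satisfies $u_q=\sum_kt_ku_k$, with only deterministic classes contributing. Since $q$ is not exceptional, $t_q\ge1$. Since the $u_k$ are non-negative and non-zero, all other $t_k$ vanish. Hence $r_q\le\sqrt{2\delta}+\sum_{k\ne q}t_k\to0$, while $r_k\ge1-t_k\to1$ for $k\ne q$. So $\hat Y=q$ on $\Ed$ once $\delta$ is small enough.
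\end{proof}

\subsubsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Take
\[
B=\begin{pmatrix}1&0&1&0\\0&0&0&1\\1&0&1&1\\0&1&1&0\end{pmatrix},\quad
\pi=(0.2,\,0.5,\,0.2,\,0.1).
\]
The columns are distinct non-zero $0/1$ vectors, so $M_{qr}<1=M_{qq}$ for $q\ne r$, and \eqref{eq:cond} holds. Let $U$ be the set of training vertices of classes 1 and 3, let $W$ be those of class 4, and put $N=|U|-1$.

Suppose $Y_0=3$, so that $a_0=\one_U+\one_W$. The column $a_v$ equals $\one_U-e_v$ in class 1, $\one_W$ in class 2, and $a_0-e_v$ in class 3. In class 4 it is the indicator of classes 2 and 3. Almost surely, $\|a_v\|_2^2/n$ tends to $0.4$, $0.1$, $0.5$ and $0.7$ in the four classes.

We follow OMP on the unnormalized columns for large $n$. At residual $R$ it maximizes $\ip{a_v}{R}/\|a_v\|_2$. Let $g$ list the values of $\ip{a_v}{R}$ for unused columns of the four classes. All least squares coefficients below are positive, so the sign constraint is inactive.

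\emph{Step 1} selects a vertex $i$ of class 3 and leaves $R=e_i$. Thus $g=(1,0,1,1)$.

\emph{Step 2} therefore selects a vertex $j$ of class 1. The normal equations for the fit $xa_i+ya_j$ are $(x+y-1)N=x$ and $(1-x)|W|=x-y$. Hence
\[
x=\frac{|W|+1}{|W|+2-1/N}\to1,\quad y=1-x+\frac xN\to0 .
\]
Now $g=(y,\,x-y,\,x,\,g_4)$ with $g_4\le x$.

\emph{Step 3} therefore selects a column $\one_W$. Whenever $a_i$, $\one_W$ and $p-1$ columns of class 1 have been selected, the normal equations give weight $x_p=N/(pN-p+1)$ to $a_i$ and to each class-1 column, and weight $1-x_p$ to $\one_W$. For $p=2$ this gives $g=(x_2,\,0,\,x_2,\,g_4)$ with $g_4\le x_2$.

\emph{Step 4} therefore selects another column of class 1, and $x_3\to1/3$. Consequently
\[
r_3^2\to\frac49=\frac{20}{45},\qquad r_1^2\to\frac{0.4/9+0.1}{0.5}=\frac{13}{45}.
\]
So a test vertex of class 3 is misclassified for all large $n$, and $\liminf L_n\ge\pi_3=1/5$.
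\end{proof}

\subsection{Proofs of the Three Remarks}\label{sec:rem}
Here $\mu=\min_k(1-M_{kk})>0$, and we work on $\Ed$ with $Y_0=q$.

\emph{Growing $s$.} Take $\delta=\gamma\mu/(8s)$ in Section~\ref{sec:main}. The bound of Lemma~\ref{lem:gram} is summable when $s=o(\sqrt{n/\log n})$.

\emph{Signed coefficients.} Without the sign constraint, (P1) becomes $\beta_ic_i(\beta)\ge0$, (P2) refers to absolute scores, and (P3) is unchanged. In the proof of Lemma~\ref{lem:select}, let $b=\|\beta\|_1$. Then \eqref{eq:score} holds with error $\delta(1+b)$. An entry of largest modulus gives $m|1-t|\ge\eta b-\delta(1+b)$. Adding $\eta/2$ times the inequality $|1-t|\ge1-b$ yields $\gamma|1-t|\ge3\delta(1+b)$, as before. Each unused column has absolute score within $\delta(1+b)$ of $M_{qY_j}|1-t|$. So the lemma and the induction go through.

\emph{Arbitrary sparse solutions of \eqref{eq:l1}.} Let $\beta\ne0$ be a solution with at most $s$ non-zero entries, and put $t=\|\beta\|_1$. Let $\beta_i$ be its largest entry, and let $j$ be an unused vertex of the same class as $i$. By \eqref{eq:kkt} and the definition of $\Ed$,
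\[
0\ge c_j(\beta)-c_i(\beta)\ge\mu t/s-2\delta(1+t).
\]
For small $\delta$ this forces $t+\delta<\gamma/2$. Every score $c_l(\beta)$ is within $t+\delta$ of $M_{qY_l}$, so all maximal scores belong to class $q$, and $\beta$ is pure by \eqref{eq:kkt}. Finally, $\beta\ne0$ implies $\epsilon<1$, so $r_q<1=r_k$ for $k\ne q$.

\end{document}
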